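\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newcommand{\BPD}{\mathrm{BPD}}
\newcommand{\GPD}{\mathrm{GPD}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\score}{\operatorname{sc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Branching Number: When the Bad-Policy Density\\ Can Be Approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding a good policy in a known MDP is easy. Counting the good policies exactly is hard. Can they be counted approximately? Abel et al.\ (2021) gave a multiplicative approximation that assumes access to a certain sampler, and conjectured that the sampler can be implemented in polynomial time. We give an unconditional fully polynomial randomized approximation scheme for both the good-policy and the bad-policy density of every deterministic MDP, with arbitrary cycles and rewards. The scheme extends to all MDPs in which, under each policy, random transitions lead to at most a fixed number $k$ of states. We then prove that a restriction of this kind is needed. Approximation is W[1]-hard in the parameter $k$, and for unrestricted two-action MDPs on $n$ states it is NP-hard within a factor $2^{cn}$ for every $c<1/2$. The constant $1/2$ is optimal, and the conjectured sampler does not exist unless $\mathrm{NP}=\mathrm{RP}$.
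\end{abstract}

\section{Introduction}

One way to judge the difficulty of a Markov Decision Process (MDP) is to ask how rare its good policies are. \citet{abel} formalized this as the \emph{bad-policy density} (BPD), the proportion of deterministic stationary policies whose start-state value is at most a threshold $\tau$. Its complement is the \emph{good-policy density} (GPD). In a difficult MDP the GPD may be exponentially small. An additive estimate then says nothing, and an estimate with small relative error is required.

\citeauthor{abel} proved two theorems about this computation. The first says that computing the density exactly is NP-hard. The second says that the GPD has a polynomial-time $(1\pm\eps)$-approximation, \emph{provided} that one can sample uniformly from certain sets of policies, among them the set of all policies of value at least $\tau$. They conjectured that this sampling takes polynomial time.

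In this paper, we replace the conditional theorem with an unconditional algorithm and two lower bounds. The governing quantity is the number $k$ of states on which random transitions can land under a single policy. For every fixed $k$, and in particular for all deterministic MDPs, both densities have a fully polynomial randomized approximation scheme, or FPRAS (Theorem~\ref{thm:fpras}). When $k$ is unrestricted, it is NP-hard to improve the exponent of the trivial approximation factor, and the conjecture fails unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:np}). Finally, under a standard parameterized assumption, the degree of the running time must grow with $k$ (Theorem~\ref{thm:w1}).

\paragraph{Previous Approximate Counting Results.}
We know of no work after \citet{abel} on the complexity of these densities, so we compare with neighboring problems. A deterministic MDP whose states form a line encodes the counting of knapsack solutions, which has an FPRAS \citep{morris,dyer}. \citet{mihalak} approximately count paths of bounded length in a directed acyclic graph. In both settings a path cannot meet itself. In an MDP with cycles, a stationary policy must repeat its action when it returns to a state, so the possible futures depend on the whole past.

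The closest algorithm is the recent FPRAS of \citet{ffg} for two-terminal network reliability. It maintains pools of partial explorations and is analyzed through a martingale of predicted outcomes. Our analysis uses a martingale of the same kind. Reliability, however, concerns an increasing event of independent arcs, for which Harris's correlation inequality is available. In our problem the actions at a state exclude one another, rewards have both signs, and a cycle may be the source of the value. Our main technical contribution is an inequality suited to this setting (Lemma~\ref{lem:splice}).

Several other ingredients have precedents. Estimating the weight of a search tree from a pruned, reweighted population goes back to \citet{knuth}, \citet{pchen}, \citet{aldous} and \citet{grassberger}. Our pruning rule combines threshold resampling \citep{fearnhead} with retention probabilities inversely proportional to rank, as in the sketches of \citet{cohen}. Lemma~\ref{lem:hybrid} is a relative of option interruption \citep{sutton} and generalized policy improvement \citep{barreto}; what we add is that the improved policy lies in a short list. Exchanging two independent samples along a decision tree, as in Lemma~\ref{lem:swap}, is a known device in percolation \citep[see][]{gladkov}. Theorem~\ref{thm:np} rests on the hardness of hypergraph vertex cover \citep{dgkr}.

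\section{Branching Number}

Let $M=\langle\mc S,\mc A,R,T,\gamma\rangle$ be a finite MDP with $n\ge2$ states, $m$ actions, start state $s_0$ and discount $\gamma\in[0,1)$. All numerical inputs are rationals written in binary. A \emph{policy} is a map $\pi:\mc S\to\mc A$, and it is \emph{good} if $V^\pi(s_0)>\tau$. Thus $\GPD_\tau(M)=1-\BPD_\tau(M)$ is the probability that a uniformly random policy is good. Our algorithm allows any \emph{product prior} $\mu(\pi)=\prod_s p_s(\pi(s))$, where each $p_s$ is a distribution on $\mc A$. It estimates
\begin{equation}
Z:=\Pr_{\pi\sim\mu}\left[V^\pi(s_0)>\tau\right].
\label{eq:Z}
\end{equation}

The \emph{successors} of a pair $(s,a)$ are the states in the support of $T(\cdot\mid s,a)$. The pair is \emph{deterministic} if it has one successor, and \emph{stochastic} otherwise.

\begin{definition}
For a policy $\pi$, let $K_\pi$ consist of $s_0$ and all successors of the stochastic pairs $(s,\pi(s))$ with $s$ reachable from $s_0$ under $\pi$. The \textbf{branching number} of $M$ is $k(M):=\max_\pi|K_\pi|$.
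\end{definition}

The next proposition lists some cases in which this number is small.

\begin{proposition}
\label{prop:basic}
The branching number obeys the following bounds.
\begin{enumerate}[label=(\roman*)]
\item If $M$ is deterministic, then $k(M)=1$.
\item If only $b$ states are successors of stochastic pairs, then $k(M)\le b+1$.
\item If every trajectory from $s_0$ takes at most $j$ stochastic steps, each with at most $b$ successors, then $k(M)\le 1+b+\dots+b^j$.
\end{enumerate}
\end{proposition}

Part (ii) allows every pair to be stochastic. It also covers a deterministic environment with any number of actions that reset the agent at random to one of a few locations.

\paragraph{Weaknesses.}
The branching number is large in many familiar MDPs, such as grid worlds in which every move may slip, and our algorithm is not efficient for them. Even for $k=1$, its running time is a polynomial of high degree that we have not tried to reduce. Our lower bounds concern an exact threshold, and their instances separate good from bad policies by margins that are very small relative to the rewards.

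\section{Analysis: Approximability of the BPD}

We give three results: 1) an approximation scheme for bounded branching number; 2) an optimal hardness factor for general MDPs; 3) hardness in the branching number itself. The appendix contains the proofs.

\subsection{Approximating the BPD without an Oracle}

Exact computation is \#P-hard already when $k(M)=1$. Indeed, on a line of states whose $i$th state ($i\ge0$) offers reward $0$ or $u_i\gamma^{-i}$, the BPD is the fraction of subsets of the $u_i$ with sum at most $\tau$. Approximation, in contrast, is tractable.

\begin{theorem}
\label{thm:fpras}
There is a randomized algorithm that, given $M$, $\tau$, a product prior $\mu$, an integer $k\ge k(M)$ and $\eps,\delta\in(0,1)$, returns $\widehat Z$ with
\[
\Pr\big[(1-\eps)Z\le\widehat Z\le(1+\eps)Z\big]\ge1-\delta .
\]
Its running time is $(nm)^{O(k)}$ times a polynomial in the input length, $1/\eps$ and $\log(1/\delta)$. The same holds if $>$ in \eqref{eq:Z} is replaced by $\ge$, $<$ or $\le$. In particular, for each fixed $k$, both $\GPD_\tau$ and $\BPD_\tau$ have an FPRAS on MDPs of branching number at most $k$.
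\end{theorem}

The algorithm reveals a policy one state at a time. The reachable part of a policy consists of at most $k$ deterministic paths. We enumerate the ways in which these paths can be joined, and after this choice the start-state value is a known linear function of the rewards along them. For each choice, we grow a weighted population of partial policies by alternating two steps:
\begin{align}
\tilde f_t&=\texttt{thin}(f_t),\\
f_{t+1}&=\texttt{extend}(\tilde f_t).
\end{align}
Here \texttt{extend} tries each action at the next state. The step \texttt{thin} groups partial policies by their next state, ranks them by the reward collected so far, and keeps each with probability inversely proportional to its weighted rank.

Thinning takes no account of which states a partial policy has used. Its error is therefore governed by pairs consisting of a first part and a second part that may prescribe different actions at the same state. Such a pair describes an agent with one bit of memory. We prove that if this agent has value above $\tau$, then so does one of only $(n+1)^{2k}$ stationary hybrids of the two parts. We also prove that each hybrid of two independent samples from $\mu$ again has law $\mu$. It follows that allowing the conflicts inflates $Z$ by at most a factor $n^{O(k)}$, however small $Z$ is, and a population of size $(nm)^{O(k)}$ absorbs this loss.

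Fixing an action preserves the product form of the prior. The usual reduction from sampling to counting \citep{jvv} therefore applies.

\begin{corollary}
\label{cor:sample}
If $Z>0$, one can sample from $\mu$ conditioned on $V^\pi(s_0)>\tau$, up to total variation distance $\eps$, in expected time $(nm)^{O(k)}$ times a polynomial in the input length and $1/\eps$.
\end{corollary}

\subsection{Approximating the BPD is NP-hard in General}

For two actions there is a trivial approximation of the GPD within a factor $2^{n/2}$: solve the MDP, and return $0$ if $V^*(s_0)\le\tau$ and $2^{-n/2}$ otherwise. The exponent is best possible, even if only the first transition is random.

\begin{theorem}
\label{thm:np}
Fix rationals $\gamma\in(0,1)$ and $\zeta\in(0,1/2)$. Consider two-action MDPs with discount $\gamma$, rewards in $\{0,1\}$, and stochastic pairs only at $s_0$. It is NP-hard to distinguish
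\[
\GPD_\tau(M)\ge2^{-\zeta n}\qquad\text{from}\qquad 0<\GPD_\tau(M)\le2^{-(1-\zeta)n}.
\]
Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm for these MDPs can
\begin{enumerate}[label=(\roman*)]
\item approximate $\GPD_\tau(M)$ within a factor $2^{cn}$, for any constant $c<1/2$; or
\item sample within total variation distance $1/2$ of the uniform distribution on $\{\pi:V^\pi(s_0)\ge\tau\}$.
\end{enumerate}
The gap and part (i) also hold for $\BPD_\tau$, with rewards in $\{0,-1\}$.
\end{theorem}

The set in (ii) is what \citet{abel} call the $\tau$-quality $i$-controlled policies, in the case $i=n$. Their conjecture is thus false unless $\mathrm{NP}=\mathrm{RP}$.

\subsection{Dependence on the Branching Number}

One might still hope to move $k$ out of the exponent in Theorem~\ref{thm:fpras}. This would give a randomized fixed-parameter algorithm for the W[1]-complete problem \textsc{Clique}.

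\begin{theorem}
\label{thm:w1}
Fix a rational $\gamma\in(0,1)$. Suppose that a randomized algorithm, given $\tau$, a two-action MDP $M$ with discount $\gamma$, and $k\ge k(M)$, approximates $\GPD_\tau(M)$ within a factor $2$ in time $\Phi(k)$ times a fixed polynomial in the input length. Then a randomized algorithm decides whether a graph on $\nu$ vertices has an $r$-clique in time $\Phi(r^2+2)\,\nu^{O(1)}$. The same holds for $\BPD_\tau$.
\end{theorem}

\section{Discussion}

We close with an illustration of the main idea and some open questions.

\paragraph{A Small Example.}
Suppose that at $s_0$ the agent can either stop with reward $1$ or move to $s_1$, from which it returns to $s_0$ with reward $r$. An agent with memory can go around the loop once and then stop. No stationary policy does this, but the value obtained is
\[
\gamma r+\gamma^2=(1-\gamma^2)\cdot\frac{\gamma r}{1-\gamma^2}+\gamma^2\cdot1,
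\]
a weighted average of the values of looping forever and stopping at once. One of these two stationary policies is therefore at least as good. When two long paths conflict in many states, resolving each conflict separately gives exponentially many candidates. Lemma~\ref{lem:hybrid} shows that one stopping point on each of $2k$ paths is enough.

\paragraph{Future Work.}
Three questions seem natural. The first is to bring the running time for deterministic MDPs down to a practical polynomial. The second is to find other structure, such as the geometry of a slippery grid world, that permits approximation when the branching number is large. The third is whether the randomness in Theorem~\ref{thm:fpras} can be removed.

\appendix
\section{Proofs}

We prove the results in the order in which they were stated.

\subsection*{Proof of Proposition~\ref{prop:basic}}

Parts (i) and (ii) follow from the definition. For (iii), fix a policy. From any state, the trajectory is determined until its next stochastic step. By induction, the $i$th stochastic step from $s_0$ can land on at most $b^i$ states. Sum over $i\le j$ and add $s_0$. \qed

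\subsection*{Proof of Theorem~\ref{thm:fpras}}

We treat the comparison $>$. The proof for $\ge$ is identical, and the other two cases follow by negating $R$ and $\tau$. For a sequence $\alpha$ of state--action pairs $(x_i,a_i)$, its \emph{weight} is $w(\alpha)=\prod_i p_{x_i}(a_i)$. A policy $\pi$ \emph{agrees} with $\alpha$ if $\pi(x_i)=a_i$ for all $i$. When the states of $\alpha$ are distinct, a sample from $\mu$ agrees with $\alpha$ with probability $w(\alpha)$.

\paragraph{Step 1: Traces and patterns.}
Fix an order on $\mc S$. The \emph{trace} of $\pi$ is the sequence $(x_1,a_1),\dots,(x_L,a_L)$ defined as follows. Set $x_1=s_0$ and always set $a_i=\pi(x_i)$. Suppose that $x_1,\dots,x_i$ have been listed.
\begin{itemize}
\item If $(x_i,a_i)$ is deterministic and its successor is unlisted, that successor is $x_{i+1}$.
\item Otherwise, call $i$ a \emph{jump}. Let $x_{i+1}$ be the first unlisted state that is a successor of some listed pair. If there is none, stop with $L=i$.
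\end{itemize}
The trace lists each state reachable under $\pi$ exactly once, and the procedure reads $\pi$ only at these states. So the policies with trace $\rho$ are exactly those that agree with $\rho$, and they share one start-state value. Calling a trace good when these policies are good, we have
\begin{equation}
Z=\sum_{\rho\text{ a good trace}}w(\rho).
\label{eq:traces}
\end{equation}

\begin{definition}
A \textbf{pattern} is a tuple $\theta=(L,I,J,y,P)$, where $L\le n$, $I,J\subseteq[L]$, $y:J\to\mc S$, and $P$ is an $L\times L$ stochastic matrix, such that:
\begin{enumerate}[label=(P\arabic*)]
\item $1\in J$, $y_1=s_0$, $|J|\le2k$, $L\in I$, and $i+1\in J$ for every $i\in I\setminus\{L\}$;
\item $P(i,i+1)=1$ for $i\notin I$, and row $i$ of $P$ is supported on $J$ for $i\in I$.
\end{enumerate}
\end{definition}

To a trace we associate the following tuple. The set $I$ is its set of jumps, $P(i,j)=T(x_j\mid x_i,a_i)$, $J=\{1\}\cup\{j:P(i,j)>0\text{ for some }i\in I\}$, and $y_j=x_j$ for $j\in J$.

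\begin{lemma}
\label{lem:patterns}
The tuple associated with a trace is a pattern. A set $\Theta$ of at most $n^{6k}m^k$ patterns, containing the pattern of every trace, can be listed in time $(nm)^{O(k)}$ times a polynomial in the input length.
\end{lemma}

\begin{proof}
Let $i<L$ be a jump in the trace of $\pi$. Then $x_{i+1}$ is a successor of $(x_l,a_l)$ for some $l\le i$. This pair is stochastic. Indeed, if it were deterministic and $l<i$, its successor would be among $x_1,\dots,x_{l+1}$. If it were deterministic and $l=i$, then $i$ would not be a jump. Hence $l\in I$, $i+1\in J$ and $x_{i+1}\in K_\pi\setminus\{s_0\}$. Counting also the jump $L$, we get $|I|\le k$.

For each $j\in J$, either $x_j\in K_\pi$ or $x_j$ is the successor of a deterministic pair at a jump. So $|J|\le2k$. The remaining conditions are immediate.

The pattern of a trace is determined by $I$ (whose maximum is $L$), by the pairs $(j,y_j)$ for $j\in J$, and by the pairs $(x_i,a_i)$ for $i\in I$. There are at most $n^k\cdot n^{4k}\cdot(nm)^k$ choices for these data. Enumerate them, discard those that do not give a pattern, and remove duplicate patterns.
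\end{proof}

Let $Z_\theta$ be the total weight of the good traces with pattern $\theta$. By \eqref{eq:traces}, $Z=\sum_{\theta\in\Theta}Z_\theta$.

\paragraph{Step 2: Prefixes and suffixes.}
Fix $\theta\in\Theta$. Call the states in $H=\{y_j:j\in J\}$ \emph{hubs}, and write $\mathbf 1_s$ for the point mass at $s$. A pair $(x,a)$ is \emph{allowed at position $i$} if all of the following hold:
\begin{itemize}
\item $p_x(a)>0$, and $x=y_i$ in case $i\in J$;
\item if $i\notin I$, the pair is deterministic;
\item if $i\in I$, then $T(\cdot\mid x,a)=\sum_{j\in J}P(i,j)\mathbf 1_{y_j}$.
\end{itemize}
For $i<L$, the \emph{next state} of this pair is its successor if $i\notin I$, and $y_{i+1}$ if $i\in I$.

A \emph{segment} is a sequence of allowed pairs on consecutive positions, with distinct states, in which every state after the first is the next state of the preceding pair. A \emph{$t$-prefix} is a segment on positions $1,\dots,t$, and a \emph{$t$-suffix} is a segment on positions $t+1,\dots,L$. For a $t$-prefix $\alpha$ with $t<L$, let $v(\alpha)$ be the next state of its last pair, with $v(\emptyset)=s_0$. Since each pair determines the following state, we have:
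\begin{quote}
$(\ast)$ A policy agrees with at most one $t$-prefix, and with at most one $t$-suffix that starts at a given state.
\end{quote}

Let $(c_1,\dots,c_L)$ be the first row of $(\mathrm{Id}-\gamma P)^{-1}$. The \emph{score} $\score(\cdot)$ of a segment is the sum of $c_iR(x_i,a_i)$ over its positions. A trace of positive weight with pattern $\theta$ is an $L$-prefix, and by the Bellman equation its score is its start-state value.

Now let $\alpha$ be a $t$-prefix, and let $\beta$ be a $t$-suffix starting at $v(\alpha)$. \emph{They may share states and disagree on them.} Their concatenation $(x_i,a_i)_{i\le L}$ nevertheless satisfies
\begin{equation}
T(\cdot\mid x_i,a_i)=\sum_{j=1}^LP(i,j)\mathbf 1_{x_j}\qquad\text{for all }i\in[L].
\label{eq:lift}
\end{equation}
Also, the unique solution $U\in\mathbb R^L$ of
\begin{equation}
U_i=R(x_i,a_i)+\gamma\sum_{j=1}^LP(i,j)U_j
\label{eq:U}
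\end{equation}
has $U_1=\score(\alpha)+\score(\beta)$.

\paragraph{Step 3: The splicing inequality.}
The \emph{orbit} of a state $u$ under $\pi$ is the following sequence of distinct states. Start at $u$. As long as the current pair $(s,\pi(s))$ is deterministic and its successor has not yet appeared, append that successor. For $\ell\in\{0,\dots,n\}^H$, let $D_\ell(\pi)$ be the union, over $u\in H$, of the first $\ell_u$ terms of the orbit of $u$ (all its terms, if there are fewer). Given a second policy $\sigma$, define the \emph{hybrid}
\[
\varphi_\ell(\pi,\sigma)(s)=
\begin{cases}\pi(s)&\text{if }s\in D_\ell(\pi),\\ \sigma(s)&\text{otherwise.}\end{cases}
\]

\begin{lemma}
\label{lem:swap}
Fix $\ell$. If $\pi$ and $\sigma$ are independent with law $\mu$, then $\varphi_\ell(\pi,\sigma)$ has law $\mu$.
\end{lemma}

\begin{proof}
The set $D_\ell(\pi)$ is computed by reading $\pi$ only on $D_\ell(\pi)$. So it does not change when $\pi$ is altered elsewhere. The map that exchanges the actions of $\pi$ and $\sigma$ outside $D_\ell(\pi)$ is therefore an involution on pairs of policies. It preserves $\mu(\pi)\mu(\sigma)$ because $\mu$ is a product. Its first output is $\varphi_\ell(\pi,\sigma)$.
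\end{proof}

\begin{lemma}
\label{lem:hybrid}
Let $0\le t<L$. Suppose that $\pi$ agrees with a $t$-prefix $\alpha$, and that $\sigma$ agrees with a $t$-suffix $\beta$ starting at $v(\alpha)$. Then for some $\ell\in\{0,\dots,n\}^H$, the hybrid $\varphi=\varphi_\ell(\pi,\sigma)$ satisfies
\[
V^\varphi(s_0)\ge\score(\alpha)+\score(\beta).
\]
\end{lemma}

\begin{proof}
Let $U$ solve \eqref{eq:U}. Set $V_1(x_i)=U_i$ for $i\le t$ and $V_2(x_i)=U_i$ for $i>t$, and let each function equal $-\infty$ at all other states. Both are well defined because the states within a segment are distinct. Put
\[
\overline V=\max(V_1,V_2),\qquad X=\{s:V_1(s)>V_2(s)\}.
\]
Note that $\overline V(x_j)\ge U_j$ for every $j$.

For $u\in H$, let $\ell_u$ be the length of the longest initial part of the orbit of $u$ under $\pi$ that lies in $X$. Then $D:=D_\ell(\pi)\subseteq X$. Define $W=V_1$ on $D$ and $W=V_2$ outside $D$. Thus $W(s)=\overline V(s)$ whenever $s\in D$ or $s\notin X$. We record three consequences.
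\begin{enumerate}[label=(\alph*)]
\item $W(u)=\overline V(u)$ for every hub $u$, since a hub in $X$ belongs to $D$.
\item If $s\in D$ and $(s,\pi(s))$ is deterministic with successor $s'$, then $W(s')=\overline V(s')$. To see this, let $s$ be among the first $\ell_u$ terms of the orbit of $u$. If $s'$ occurs in that orbit no later than $s$, then $s'\in D$. Otherwise $s'$ is the next term, and by the maximality of $\ell_u$ it is in $D$ or outside $X$.
\item $W\ge V_2$ everywhere, since $D\subseteq X$.
\end{enumerate}

Take any $s$ with $W(s)$ finite. There is a position $i$ with $s=x_i$, $W(s)=U_i$ and $\varphi(s)=a_i$, where $i\le t$ if $s\in D$ and $i>t$ otherwise. We claim that $W(x_j)\ge U_j$ whenever $P(i,j)>0$.
\begin{itemize}
\item If $i\in I$, then $x_j$ is a hub, and (a) applies.
\item If $i\notin I$ and $i\le t$, then $s\in D$ and $x_j$ is the only successor of $(s,\pi(s))$, so (b) applies.
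\item If $i\notin I$ and $i>t$, then $j=i+1>t$. So $U_j=V_2(x_j)$, and (c) applies.
\end{itemize}
By the claim and \eqref{eq:lift}, the set on which $W$ is finite is closed under the transitions of $\varphi$. On that set, \eqref{eq:U} and \eqref{eq:lift} give
\[
W(s)\le R(s,\varphi(s))+\gamma\,\E_{s'\sim T(\cdot\mid s,\varphi(s))}\big[W(s')\big].
\]
Iterating this inequality and using $\gamma<1$ yields $W\le V^\varphi$ there. Finally, $s_0=x_1$ is a hub, so $W(s_0)\ge U_1=\score(\alpha)+\score(\beta)$.
\end{proof}

For a $t$-prefix $\alpha$ with $t<L$, let $g(\alpha)$ be the total weight of the $t$-suffixes $\beta$ that start at $v(\alpha)$ and satisfy $\score(\alpha)+\score(\beta)>\tau$. Since conflicts with $\alpha$ are permitted, $g(\alpha)$ depends only on $v(\alpha)$ and $\score(\alpha)$, and it is nondecreasing in the score.

\begin{lemma}[Splicing inequality]
\label{lem:splice}
Let $B=n(n+1)^{2k}$. For every $0\le t<L$,
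\[
\sum_{\alpha\text{ a }t\text{-prefix}}w(\alpha)g(\alpha)\le BZ .
\]
\end{lemma}

\begin{proof}
Fix a state $v$, and draw $\pi,\sigma$ independently from $\mu$. Consider the pairs $(\alpha,\beta)$ such that $v(\alpha)=v$, $\beta$ starts at $v$, and $\score(\alpha)+\score(\beta)>\tau$. For each of them, the event that $\pi$ agrees with $\alpha$ and $\sigma$ agrees with $\beta$ has probability $w(\alpha)w(\beta)$. These events are disjoint by $(\ast)$. On each of them some hybrid is good, by Lemma~\ref{lem:hybrid}. A union bound and Lemma~\ref{lem:swap} give
\[
\sum_{\alpha:\,v(\alpha)=v}w(\alpha)g(\alpha)\le\sum_{\ell\in\{0,\dots,n\}^H}\Pr[\varphi_\ell(\pi,\sigma)\text{ is good}]\le(n+1)^{2k}Z .
\]
Now sum over $v$.
\end{proof}

The right-hand side involves $Z$ rather than $Z_\theta$, because the hybrid may have a different pattern. Accordingly, we estimate each $Z_\theta$ with an error that is small relative to $Z$.

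\paragraph{Step 4: The estimator.}
Let $N=\lceil64n^2B|\Theta|/\eps^2\rceil$. For each $\theta\in\Theta$ we build random nonnegative functions $f_t$ on the $t$-prefixes, storing only their nonzero entries. Start with $f_0(\emptyset)=1$. For $t=0,\dots,L-1$, perform two steps.
\begin{description}
\item[\texttt{thin}.] For each $\alpha$ with $f_t(\alpha)>0$, compute
\[
F(\alpha)=\sum_{\substack{\alpha':\ v(\alpha')=v(\alpha)\\ \score(\alpha')\ge\score(\alpha)}}f_t(\alpha'),
\qquad
q(\alpha)=\min\Big\{1,\frac{Nf_t(\alpha)}{F(\alpha)}\Big\}.
\]
Independently for each such $\alpha$, set $\tilde f_t(\alpha)=f_t(\alpha)/q(\alpha)$ with probability $q(\alpha)$. All other entries of $\tilde f_t$ are zero.
\item[\texttt{extend}.] If appending $(v(\alpha),a)$ to $\alpha$ gives a $(t+1)$-prefix $\alpha^+$, set $f_{t+1}(\alpha^+)=\tilde f_t(\alpha)\,p_{v(\alpha)}(a)$.
\end{description}
Let $\widehat Z_\theta$ be the sum of $f_L(\rho)$ over those $L$-prefixes $\rho$ that are good traces with pattern $\theta$. To test this condition, complete $\rho$ arbitrarily to a policy and compute its trace and value. Output $\widehat Z=\sum_\theta\widehat Z_\theta$.

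Thinning is unbiased, so by induction
\begin{equation}
\E f_t(\alpha)=w(\alpha)\qquad\text{for every $t$-prefix }\alpha.
\label{eq:unbiased}
\end{equation}

\begin{lemma}
\label{lem:error}
$\E|\widehat Z-Z|\le\eps Z/8$.
\end{lemma}

\begin{proof}
Fix $\theta$. For a $t$-prefix $\alpha$, let $h(\alpha)$ be the sum of $w(\rho)/w(\alpha)$ over the good traces $\rho$ that have pattern $\theta$ and begin with $\alpha$. For $t<L$, the remainder of any such trace of positive weight is a suffix counted by $g(\alpha)$. Hence $h(\alpha)\le g(\alpha)$. Define
\[
Y_t=\sum_\alpha f_t(\alpha)h(\alpha)\quad(t\le L),\qquad G_t=\sum_\alpha f_t(\alpha)g(\alpha)\quad(t<L).
\]
Then $Y_0=Z_\theta$ and $Y_L=\widehat Z_\theta$. By \eqref{eq:unbiased} and Lemma~\ref{lem:splice}, $\E Y_t=Z_\theta$ and $\E G_t\le BZ$.

Splitting $h(\alpha)$ according to the next action shows that $Y_{t+1}=\sum_\alpha\tilde f_t(\alpha)h(\alpha)$. So $\E[Y_{t+1}\mid f_t]=Y_t$, and by independence, summing over the support of $f_t$,
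\[
\operatorname{Var}(Y_{t+1}\mid f_t)=\sum_\alpha f_t(\alpha)^2h(\alpha)^2\Big(\frac1{q(\alpha)}-1\Big)
\le\frac1N\sum_\alpha f_t(\alpha)h(\alpha)\cdot F(\alpha)h(\alpha).
\]
Every $\alpha'$ in the sum defining $F(\alpha)$ has $g(\alpha')\ge g(\alpha)\ge h(\alpha)$. Thus $F(\alpha)h(\alpha)\le G_t$, and the conditional variance is at most $Y_tG_t/N$. Two applications of the Cauchy--Schwarz inequality give
\[
\E|Y_{t+1}-Y_t|\le\E\sqrt{Y_tG_t/N}\le\sqrt{\E Y_t\cdot\E G_t/N}\le\sqrt{Z_\theta BZ/N}.
\]
Sum over the at most $n$ rounds and over $\theta$. Since $\sum_\theta\sqrt{Z_\theta}\le\sqrt{|\Theta|Z}$, we obtain
\[
\E|\widehat Z-Z|\le n\sqrt{B|\Theta|/N}\;Z\le\eps Z/8.\qedhere
\]
\end{proof}

\paragraph{Step 5: Running time.}
Let $d$ be the least common denominator of the numbers $p_s(a)$, so that $\log d$ is polynomial in the input length.

\begin{lemma}
\label{lem:size}
The expected number of prefixes that survive a thinning step is at most $nN(1+\ln(1+d^n))$.
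\end{lemma}

\begin{proof}
Thinning never lowers the entry of a survivor, so every nonzero entry of $f_t$ is at least $d^{-n}$. Fix $v$, and list the stored prefixes with next state $v$ as $\alpha_1,\dots,\alpha_r$ in order of nonincreasing score. Put $S_j=\sum_{i\le j}f_t(\alpha_i)$, so that $F(\alpha_j)\ge S_j$. Using $1-1/z\le\ln z$,
\[
\frac1N\sum_{j=1}^rq(\alpha_j)\le1+\sum_{j=2}^r\frac{S_j-S_{j-1}}{S_j}
\le1+\ln\frac{S_r}{S_1}\le1+\ln\big(1+d^n\|f_t\|_1\big).
\]
By \eqref{eq:unbiased} and $(\ast)$, $\E\|f_t\|_1=\sum_\alpha w(\alpha)\le1$. Apply Jensen's inequality and sum over $v$.
\end{proof}

All arithmetic can be exact. A survivor receives the value $\max\{f_t(\alpha),F(\alpha)/N\}$, so the entries of $f_t$ are integer multiples of $(dN)^{-t}$. There are at most $m^n$ prefixes of each length. Hence $\|f_t\|_1$ grows by a factor of at most $m^n$ per round and never exceeds $m^{n^2}$. The entries thus have polynomial bit length. So do the scores, which come from a rational linear system. The sums $F(\alpha)$ are computed by sorting, and a coin of rational bias is simulated exactly with $O(1)$ fair bits in expectation.

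By Lemmas~\ref{lem:patterns} and~\ref{lem:size}, the expected running time is at most $(nm)^{O(k)}$ times a polynomial in the input length and $1/\eps$. Abort, returning $0$, after eight times this bound. By Markov's inequality and Lemma~\ref{lem:error}, a run returns a value in $[(1-\eps)Z,(1+\eps)Z]$ with probability at least $3/4$. (If $Z=0$, it always returns $0$.) The median of $O(1+\log(1/\delta))$ independent runs satisfies the theorem. \qed

\subsection*{Proof of Corollary~\ref{cor:sample}}

Fix the actions one state at a time. At state $s$, for each action $a$, use Theorem~\ref{thm:fpras} to estimate the probability that the policy is good when the earlier choices and $\pi(s)=a$ are imposed. Imposing these choices replaces some of the $p_{s'}$ by point masses and leaves $M$ unchanged. Use relative error $\eta=\eps/(4n)$ and failure probability $\eps/(2nm)$. Choose $a$ with probability proportional to $p_s(a)$ times its estimate, or arbitrarily if all these products vanish.

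Suppose that the earlier choices have positive probability under the target distribution. If all $m$ estimates are accurate, each action is chosen with at least $(1-\eta)/(1+\eta)\ge1-2\eta$ times its correct conditional probability. The step is therefore within total variation distance $2\eta+\eps/(2n)=\eps/n$ of the correct one. Coupling the $n$ steps gives the result. \qed

\subsection*{Proof of Theorem~\ref{thm:np}}

Both reductions use two actions, an absorbing state $\bot$, and the following deterministic gadgets. Unspecified rewards are zero.
\begin{itemize}
\item A \emph{lock} of length $\Lambda$ is a line of $\Lambda$ states. The first action advances along the line, and at the last state it pays a \emph{prize} and moves to $\bot$. The second action always moves to $\bot$. A policy \emph{opens} the lock if it takes the first action at all $\Lambda$ states. A uniform policy does so with probability $2^{-\Lambda}$.
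\item A \emph{menu} of depth $b$ is a complete binary tree of $2^b-1$ states, in which the two actions lead to the two children. Each of the $2^b$ state--action pairs on the last level leads to one of a given set of at most $2^b$ \emph{options}, and every option is used. A policy \emph{selects} the option that it reaches from the root.
\end{itemize}

We use the following result of \citet{dgkr}; see their Lemmas 4.2 and 4.3, and their introduction for the location of the gap and the removal of vertex weights.
\begin{quote}
For every $\eta\in(0,1/2)$ there is a constant $d\ge3$ such that, given a hypergraph on $\nu$ vertices with nonempty edges of size at most $d$, it is NP-hard to distinguish whether its smallest vertex cover has size at most $\eta\nu$ or at least $(1-\eta)\nu$.
\end{quote}

Take $\eta=\zeta/2$ and a hypergraph with $e\ge1$ edges. Set
\[
b=\lceil\log_2d\rceil,\qquad C=2+e(2^b-1),\qquad\Lambda=\lceil(C+\nu)/\eta\rceil.
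\]
Give each vertex a lock of length $\Lambda$ with prize $1$. Give each edge a menu of depth $b$ whose options are the locks of its vertices. From $s_0$, both actions move to the root of a uniformly random menu. The MDP has $n=\nu\Lambda+C$ states, and $C+\nu\le\eta n$.

The value of a policy is $\gamma^{b+\Lambda}$ times the fraction of edges whose selected lock is open. Put $\tau=\gamma^{b+\Lambda}(1-\frac1{2e})$. No policy has value exactly $\tau$, and a policy is good exactly when every edge selects an open lock. In particular, good policies exist, and the open locks of a good policy form a vertex cover.

Suppose that there is a cover of size at most $\eta\nu$. Opening its locks and setting all menus suitably constrains at most $\eta\nu\Lambda+C\le\zeta n$ states. So $\GPD_\tau(M)\ge2^{-\zeta n}$.

For any hypergraph, a union bound over sets of locks gives
\begin{equation}
\Pr[\text{at least }(1-\eta)\nu\text{ locks are open}]\le2^{\nu-(1-\eta)(n-C)}\le2^{-(1-\zeta)n}.
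\label{eq:many}
\end{equation}
If every cover has size at least $(1-\eta)\nu$, this also bounds $\GPD_\tau(M)$. The gap follows.

For (i), choose $\zeta<1/2-c$, assuming without loss of generality that $c>0$. Comparing a $2^{cn}$-approximation with $2^{-n/2}$ distinguishes the two cases. So $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

For (ii), take $\zeta=1/4$. Draw one policy from the sampler, and accept if it is good and opens fewer than $(1-\eta)\nu$ locks. This never accepts when all covers are large. When a small cover exists, \eqref{eq:many} shows that a uniform good policy is rejected with probability at most $2^{-n/2}\le1/4$. The sampled policy is then accepted with probability at least $1/4$, and repetition gives an RP algorithm.

Since no policy has value $\tau$, negating the rewards and $\tau$ exchanges good and bad policies. This proves the statements about $\BPD_\tau$. \qed

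\subsection*{Proof of Theorem~\ref{thm:w1}}

Consider a simple graph on $[\nu]$ with at least one edge, and let $2\le r\le\nu$. Set $b=\lceil2\log_2\nu\rceil$ and $\Lambda=br^2+br+3$.

For each $i\in[r]$, build a menu of depth $b$ with root $u_i$ and one option for each $z\in[\nu]$. That option is a new lock of length $\Lambda z^2$ with prize $z\gamma^{-(b+\Lambda z^2-1)}$. Write $z_i=V^\pi(u_i)$. Then $z_i$ is the selected vertex if its lock is open, and $0$ otherwise. The locks are disjoint, so for every $\xi\in\{0,\dots,\nu\}^r$ a uniform policy satisfies
\begin{equation}
\Pr[z_i=\xi_i\text{ for all }i]\le2^{-\Lambda\sum_i\xi_i^2}.
\label{eq:cost}
\end{equation}

For each $i<j$, build a menu of depth $b$ with one option for each ordered pair $(x,x')$ of adjacent vertices. That option is a new state at which both actions pay $-\gamma(x^2+x'^2)/(4\nu)$. Both actions then move to $u_i$ with probability $x/(2\nu)$, to $u_j$ with probability $x'/(2\nu)$, and to $\bot$ otherwise. The value of this state is
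\[
\frac{\gamma}{4\nu}\Big(z_i^2+z_j^2-(z_i-x)^2-(z_j-x')^2\Big).
\]
From $s_0$, both actions move to the root of a uniformly random one of these $\binom r2$ menus. The MDP has size $\nu^{O(1)}$, and Proposition~\ref{prop:basic}(ii) gives $k(M)\le2+r+\binom r2\le r^2+2$.

Let $(x_{ij},x'_{ij})$ be the option selected for $i<j$, and put $\lambda=\gamma^{b+2}/\big(4\nu\binom r2\big)$. Then
\[
V^\pi(s_0)=\lambda\Big((r-1)\sum_iz_i^2-\Delta\Big),\qquad
\Delta=\sum_{i<j}\Big((z_i-x_{ij})^2+(z_j-x'_{ij})^2\Big).
\]
The number $\Delta$ is a nonnegative integer, and if it is zero then $z_1,\dots,z_r$ form an $r$-clique. For each integer $Q\in[r\nu^2]$, let $\tau_Q=\lambda\big((r-1)Q-\frac12\big)$.

Suppose that $\xi_1,\dots,\xi_r$ is a clique, and take $Q=\sum_i\xi_i^2$. A policy is good if it selects these vertices and their edges and opens the $r$ selected locks. There are at most $r^2$ menus, and each selection can be forced by fixing $b$ actions. So
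\[
\GPD_{\tau_Q}(M)\ge2^{-br^2-\Lambda Q}.
\]
Suppose instead that there is no $r$-clique. Then $\Delta\ge1$ for every policy, so for every $Q$ a policy of value above $\tau_Q$ has $\sum_iz_i^2\ge Q+1$. By \eqref{eq:cost} and $\nu+1\le2^b$,
\[
\GPD_{\tau_Q}(M)\le2^{br-\Lambda(Q+1)}=\tfrac18\cdot2^{-br^2-\Lambda Q}.
\]
A factor-$2$ approximation separates these two bounds. Running it for all $Q\in[r\nu^2]$, with its failure probability reduced by taking medians, decides whether the graph has an $r$-clique. No policy has value exactly $\tau_Q$, so negating the rewards and thresholds gives the same conclusion for $\BPD_\tau$. \qed

\end{document}
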